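# On the recovery error of ℓ₀ gradient regularized models for image restoration: stencil radius, corners and saturation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how close the global minimizers of box-constrained ℓ₀ gradient models are to the true image. The true $n\times n$ image is piecewise constant. Its edges are a bounded number of convex $C^2$ arcs, which may meet at corners and junctions but not in cusps. The noise is Gaussian of fixed level, and the forward operator is either well conditioned or a fixed nonnegative blur, possibly singular. We prove four results on the worst-case expected squared error for large $n$. Firstly, the usual isotropic model has error at least of order $n$, and every translation invariant pairwise model with stencil radius $r\leqslant n/30$ has error at least of order $n/r$. Secondly, an explicit stencil of primitive lattice directions attains the order $n/r$ for $2\log n\leqslant r\leqslant n^{1/7}$. Thirdly, the improvement stops there: no such pairwise model with data-independent parameters has error of smaller order than $n^{6/7}/\sqrt{\log n}$. Finally, in the absence of corners and junctions the order $n/r$ persists down to the minimax order $n^{2/3}$.

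Keywords: image restoration, ℓ₀ gradient regularization, box constraints, global minimizer, recovery error, saturation

## 1. Introduction

Let $\underline u$ be an image with $N=n^2$ pixels, observed as

$$f=A\underline u+\sigma\eta, \tag{1}$$

where $A$ is a matrix and $\eta$ is a standard Gaussian vector. The ℓ₀ gradient model with box constraints restores $\underline u$ by solving

$$(\mathrm P)\qquad \min_{\underline b\leqslant u\leqslant\bar b}\ \frac\alpha2\|Au-f\|^2+\sharp\{x:\nabla u(x)\neq0\}.$$

Its anisotropic variants count the nonzero differences $\nabla_vu(x)=u(x+v)-u(x)$ one direction at a time:

$$(\mathrm P_w)\qquad \min_{\underline b\leqslant u\leqslant\bar b}\ \frac\alpha2\|Au-f\|^2+\sum_{|v|\leqslant r}w_v\|\nabla_vu\|_0,\qquad w_v\geqslant0 .$$

We call $(\mathrm P_w)$ a *pairwise model of radius $r$*, and always assume $r\leqslant n/30$.

Extending work of Nikolova [15], Feng, Wu and Zeng [9] described the local and global minimizers of (P). They proved that nonzero gradients of a global minimizer are bounded from below, so restored edges are sharp. This leaves open whether the edges are in the right place. Their recovery bound [9, proposition 4.8] requires $A$ to have full column rank and $\alpha$ to be so large that the regularization is inactive. Under (1) it is of order $n^2$.

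For $A=I$, Fan and Guan [8] bounded the expected squared error of nearest-neighbor ℓ₀ denoising by the number of true jumps times a logarithm. For our images this gives $n\log n$, the best earlier bound for such models known to us. It allows every pixel along an edge to be wrong. For total variation, comparable bounds are in [10], and faster rates for axis-parallel rectangles are in [6, 19]. The benchmark for $C^2$ edges corresponds to $n^{2/3}$ wrong pixels. It was obtained in related sampling models by estimators designed for the purpose [7, 12, 13]. Wider stencils have long been used to approximate Euclidean length [3, 5, 17], but we know of no analysis of the recovery error as a function of the stencil.

In this paper we determine what the whole family $(\mathrm P_w)$ can achieve. Under the assumptions of section 2, with the error measured by the worst case of $\mathbb E\|\bar u-\underline u\|^2$ for a global minimizer $\bar u$, the main contributions are as follows.

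- Model (P) has error at least $cn$, and every pairwise model of radius $r$ has error at least $cn/r$. This holds even if an oracle tunes the parameters (theorem 4.3).
- Take $w_v=\lfloor r/|v|\rfloor$ for vectors $v$ with coprime entries, $w_v=0$ otherwise, and a small constant $\alpha$. For $2\log n\leqslant r\leqslant cn^{1/3}$ the error is at most $C(n/r+r^6)$. The term $r^6$ is absent if there are no corners or junctions. A fixed nonnegative blur needs no rank condition (theorem 3.8).
- Every pairwise model with data-independent parameters has error at least $cn^{6/7}/\sqrt{\log n}$ on some triangle (theorem 4.4).

Thus, for images with corners and junctions, the best mean squared error per pixel of a pairwise model is $N^{-4/7}$, up to a factor $\sqrt{\log N}$. For (P) it is at least of order $N^{-1/2}$.

The mechanism is arithmetic. Along an edge of generic slope, about one pixel in $r$ can change sides without changing any pairwise regularizer of radius $r$, so the noise decides its value. Holding the other pixels in place takes a cost of order $r^3$ per unit edge length. That cost cuts about $r^6$ pixels off each corner.

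Several tools are borrowed. Our inequality for the regularizer is a lattice version of the calibration method [1], used in the manner of a source condition [4]. The noise estimate combines a model selection bound [2] with averaging over random trees, as in [8, 16]. The scale $n^{1/3}$ goes back to Jarník [11], and the rounding of corners by length penalties is classical [14].

Section 2 gives notations and assumptions. Section 3 proves the upper bound and section 4 the lower bounds. Section 5 concludes.

## 2. Notations

The pixel grid is $\Omega=\{1,\dots,n\}^2$. The feasible region is $X=[\underline b,\bar b]^\Omega$, with finite bounds. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of plane vectors and of images, and $B(x,t)$ for the open disc.

Let $Z_r$ be the set of lexicographically positive $z\in\mathbf Z^2$ with $|z|\leqslant r$, where $r$ is a positive integer. The sum in $(\mathrm P_w)$ runs over $v\in Z_r$. We set $\nabla_vu(x)=0$ if $x+v\notin\Omega$, and $\nabla=(\nabla_{\mathbf e_1},\nabla_{\mathbf e_2})$. A lattice vector is *primitive* if its entries are coprime, and $z^*$ is the primitive vector in the direction of $z$.

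The energy and the regularization term of the model under discussion are denoted by $\mathcal F$ and $\mathcal R$. Global minimizers exist because $\mathcal F$ is lower semicontinuous and $X$ is compact. The symbol $\bar u$ stands for any measurable choice of one. The noise level $\sigma>0$ is fixed, and $\zeta:=\sigma A^T\eta$.

**Assumption 2.1.** We have $\|A\|_2\leqslant a$, and one of the following holds with constants independent of $n$.

(a) $\|Au\|\geqslant a_0\|u\|$ for all $u$, where $a_0>0$.

(b) There is a fixed kernel $k\geqslant0$ with sum one, supported in $Q=\{-d,\dots,d\}^2$ with $d\geqslant1$, such that the entries of $Au$ include $(k*u)(x)$ for all $x$ with $x+Q\subseteq\Omega$.

Case (b) covers box, motion, out-of-focus and truncated Gaussian blurs with the usual boundary conditions.

A *convex arc* is an arc of the boundary of a convex set.

**Definition 2.2.** Fix $\rho\in(0,1)$, $\kappa>0$ and an integer $K$. The class $\mathcal G_n$ consists of the functions $g:[0,n]^2\to[\underline b,\bar b]$ with the following properties.

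(a) There is a union $\Gamma\subseteq[0,n]^2$ of at most $K$ compact convex $C^2$ arcs such that $g$ is constant on each component of $[0,n]^2\setminus\Gamma$.

(b) There is a set $J\subseteq\Gamma$ of at most $K$ points such that $\Gamma\setminus J$ is an embedded $C^2$ curve without endpoints, possibly disconnected.

(c) At each $p\in\Gamma\setminus J$, the two open discs of radius $\rho\min\{n,\operatorname{dist}(p,J)\}$ tangent to $\Gamma$ lie in $(0,n)^2\setminus\Gamma$. The values of $g$ on them differ by at least $\kappa$, and $g(p)$ is the larger one.

The subclass with $J=\emptyset$ is $\mathcal G_n^0$. The true image is $\underline u=g|_\Omega$.

The set $J$ holds the corners, the junctions and the points where edges meet the image border.

The positive constants $c,C$, and the meaning of "$n$ large", depend only on $\rho,\kappa,K,\sigma,\underline b,\bar b$ and assumption 2.1. Any further dependence is indicated.

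## 3. The upper bound

In this section the regularization term is

$$\mathcal R(u)=\sum_{z\in Z_r}\|\nabla_{z^*}u\|_0=\sum_{v\in Z_r\text{ primitive}}\lfloor r/|v|\rfloor\,\|\nabla_vu\|_0 . \tag{2}$$

We take $\delta\in(0,1/4]$, to be fixed at the end, and assume that $n$ is large and

$$r\geqslant2\log n,\qquad L:=r^3/\delta\leqslant\rho n/4. \tag{3}$$

### 3.1. A calibration on the lattice

We first count the stencil vectors that are nearly parallel to a line.

**Lemma 3.1.** *Let $\nu$ be a unit vector.*

*(a) If $H\geqslant1/r$, at most $4rH$ primitive $v\in Z_r$ satisfy $|v\cdot\nu|\leqslant H$.*

*(b) If $0<H\leqslant r/\sqrt2$, at least $rH/2-1$ vectors $z\in Z_r$ satisfy $|z\cdot\nu|\leqslant H$.*

**Proof.** (a) Suppose there are $m\geqslant2$ such vectors. The $2m$ vectors $\pm v$ have distinct directions and lie in a centered rectangle of area $4rH$. Consecutive ones span, with the origin, $2m$ nonoverlapping lattice triangles of area at least $1/2$. Hence $m\leqslant4rH$.

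(b) Take a rectangle with a side of length $H$ along $\nu$ and a side of length $r/2$. By averaging, some translate contains at least $rH/2$ lattice points. Subtract the lexicographically first of them from the others. □

Put $M=2+4/\rho$ and

$$U=\{x\in\mathbf R^2:\operatorname{dist}(x,\Gamma)<2L,\ \operatorname{dist}(x,J)>ML\}.$$

If $p\in\Gamma$ is nearest to $x\in U$, the tangent discs at $p$ have radius at least $4L$. Hence $p$ is unique, the curvature at $p$ is at most $1/(4L)$, and $x\in(0,n)^2$. Let $g^-(x)<g^+(x)$ be the values on these discs. They are locally constant on $U$.

Let $s$ be the signed distance to $\Gamma$ on $U$, positive on the side of $g^+$. By the standard formula for the Hessian of a distance function,

$$s\in C^2(U),\qquad|\nabla s|=1,\qquad\|\nabla^2s\|_2\leqslant1/(2L). \tag{4}$$

Moreover $g=g^+$ where $s\geqslant0$, and $g=g^-$ where $s<0$. Define

$$\chi(x)=\min\Big\{1,\ \Big(2-\tfrac2L\operatorname{dist}(x,\Gamma)\Big)_+,\ \Big(\tfrac1L\operatorname{dist}(x,J)-M-2\Big)_+\Big\}.$$

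This function is $2/L$-Lipschitz. If $\chi(x)>0$, then $|s(x)|<L$, and both $B(x,L)$ and $B(p,L)$ lie in $U$.

With $\psi(t)=\max\{-1,\min\{1,t\}\}$, we set on $U$

$$h(x)=\frac1r\sqrt{1+\delta r|s(x)|},\qquad \xi_z(x)=\chi(x)\,\psi\Big(\frac{z\cdot\nabla s(x)}{h(x)}\Big),\quad z\in Z_r,$$

and $\xi_z=0$ outside $U$.

**Lemma 3.2.** *Let $|v|\leqslant r$. Suppose that a segment $[y,y+v]\subset U$ contains a point $y_1$ with $|v\cdot\nabla s(y_1)|<h(y_1)$. Then, on this segment, any two values of $h$ differ by a factor of at most $2$, and $|v\cdot\nabla s|\leqslant4h$.*

**Proof.** Write $h_1=h(y_1)\geqslant1/r$. By (4), $|v\cdot\nabla s|\leqslant h_1+\delta/(2r)\leqslant2h_1$ on the segment. Hence $|s-s(y_1)|\leqslant2h_1$, and $|h^2-h_1^2|\leqslant2\delta h_1/r\leqslant h_1^2/2$. Both claims follow. □

For an image $u$, let $\beta_u(x)=1$ if $x\in U$ and $u(x)\geqslant(g^-(x)+g^+(x))/2$, and $\beta_u(x)=0$ otherwise. The *excess* of $u$ is

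$$\mathcal E(u)=\sum_{x\in\Omega}\sum_{z\in Z_r}\varepsilon_z(u;x),\qquad \varepsilon_z(u;x)=\mathbf 1[\nabla_{z^*}u(x)\neq0]-\xi_z(x)\nabla_{z^*}\beta_u(x).$$

If $\xi_z(x)\ne0$, then $x$ and $x+z^*$ lie in one component of $U$, so $\beta_u$ can change between them only if $u$ does. Therefore

$$\varepsilon_z(u;x)\geqslant(1-|\xi_z(x)|)\,\mathbf 1[\nabla_{z^*}u(x)\neq0]\geqslant0. \tag{5}$$

**Proposition 3.3.** *There is $C_0$, independent of $\delta$, such that for every $u$*

$$\mathcal R(u)-\mathcal R(\underline u)\geqslant\mathcal E(u)-\mathcal E(\underline u)-C_0\delta\|u-\underline u\|^2 .$$

**Proof.** Summation by parts gives

$$\mathcal R(u)-\mathcal R(\underline u)=\mathcal E(u)-\mathcal E(\underline u)-\sum_x(\beta_u-\beta_{\underline u})(x)\sum_z\big(\xi_z(x)-\xi_z(x-z^*)\big).$$

Where $\beta_u\neq\beta_{\underline u}$, we have $|u-\underline u|\geqslant\kappa/2$. So it suffices to show, for each $x$, that

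$$\sum_{z\in Z_r}|\xi_z(x)-\xi_z(x-z^*)|\leqslant C\delta. \tag{6}$$

We may assume that $\chi>0$ somewhere within distance $r$ of $x$. All segments below then lie in $U$. The variation of $\chi$ contributes at most $\sharp Z_r\cdot2r/L\leqslant C\delta$ to (6).

For the variation of the other factor, fix a primitive $v$ and put $\varphi(t)=(v\cdot\nabla s/h)(x-tv)$ for $0\leqslant t\leqslant1$. The multiples of $v$ contribute at most

$$\sum_{j\leqslant r/|v|}|\psi(j\varphi(1))-\psi(j\varphi(0))|\leqslant\int_{\{|\varphi|<1\}}\min\Big\{\frac{r^2}{|v|^2},\frac1{\varphi^2}\Big\}\,|\varphi'|\,dt. \tag{7}$$

By (4) and the definition of $h$, almost everywhere

$$|\varphi'|\leqslant\frac{|v|^2}{2Lh}+\frac{\delta\varphi^2}{2rh}.$$

So the integrand in (7) is at most $\delta/(rh)$.

If the domain of integration is nonempty, lemma 3.2 shows that (7) is at most $2\delta/(rh(x))$ and that $|v\cdot\nabla s(x)|\leqslant4h(x)$. By lemma 3.1(a) there are at most $16rh(x)$ such $v$. Their total contribution is at most $32\delta$, which proves (6). □

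The value $\mathcal R(\underline u)$ can be of order $nr^3$. The excess of $\underline u$ is much smaller.

**Proposition 3.4.** *We have $\mathcal E(\underline u)\leqslant C(n/r+r^3L)$. The second term is absent if $J=\emptyset$.*

**Proof.** Only pairs $(x,z)$ with $\nabla_{z^*}\underline u(x)\neq0$ contribute, each at most $2$. For such a pair, the segment $[x,x+z^*]$ contains a point $p\in\Gamma$.

- *step 1: pairs with $\operatorname{dist}(x,J)<(M+3)L$*

The part of a convex arc in a disc of radius $(M+4)L$ lies on a closed convex curve of length at most $CL$. At most $CrL$ pixels are within distance $r$ of it. Thus there are at most $Cr^3L$ such pairs.

- *step 2: the remaining pairs contribute only if $z$ is nearly tangent*

Here $\chi(x)=1$. If $|z\cdot\nabla s(x)|\geqslant h(x)$, then

$$|z^*\cdot\nabla s(x)|\geqslant|z^*|/r^2>|z^*|^2/(2L).$$

By (4), $s$ is strictly monotone on the segment. Hence $\nabla_{z^*}\beta_{\underline u}(x)=\xi_z(x)=\pm1$, and the pair contributes nothing.

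Otherwise lemma 3.2 gives $h(x)\leqslant2h(p)=2/r$. Then (4) gives $|z\cdot\nu(p)|\leqslant3/r$, where $\nu$ is the unit normal of $\Gamma$.

- *step 3: count the nearly tangent pairs*

On each of the $K$ convex arcs the normal turns monotonically, so $\{|z\cdot\nu|\leqslant3/r\}$ consists of at most three subarcs. Lattice lines parallel to $z$ are $1/|z^*|$ apart. A subarc $\gamma$ therefore meets at most $1+\int_\gamma|z^*\cdot\nu|$ of them.

Any line meets $\Gamma$ in at most $2K$ points and segments, and $g$ is locally constant on $\Gamma\setminus J$. So $\underline u$ changes at most $CK$ times along a lattice line. The number of nearly tangent pairs is thus at most

$$C\,\sharp Z_r+C\int_\Gamma\ \sum_{z\in Z_r:\,|z\cdot\nu|\leqslant3/r}|z^*\cdot\nu| .$$

In the inner sum, the multiples of one primitive vector add up to at most $3/r$. By lemma 3.1(a), at most $12$ primitive vectors occur. Since $\Gamma$ has length at most $4Kn$ and $r^2\leqslant n/r$, the total is at most $Cn/r$. □

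### 3.2. The noise term

By (5), the excess controls the differences in the directions

$$Z(x)=\{z\in Z_r:x+z^*\in\Omega,\ |\xi_z(x)|\leqslant1/2\}.$$

Put $D(x)=\sharp Z(x)$. The next lemma shows that few pixels lack such directions.

**Lemma 3.5.** $\sum_{x\in\Omega}\exp(-D(x))\leqslant C_\delta\,n/r$.

**Proof.** Suppose that $\chi(x)=0$ and $x\neq(n,n)$. Then $Z(x)$ contains the $r$ multiples of $\mathbf e_1$ or those of $\mathbf e_2$. By (3), the pixels with $\chi=0$ contribute at most $2$ in total.

Now let $\chi(x)>0$. Then $Z(x)$ contains every $z\in Z_r$ with $|z\cdot\nabla s(x)|\leqslant h(x)/2$. Since $h(x)\leqslant\sqrt2\,r$, lemma 3.1(b) gives

$$D(x)\geqslant rh(x)/4-1. \tag{8}$$

Partition $\Gamma$ into at most $Cn/r$ sets of diameter at most $r/8$. For $j\in\mathbf Z$, let cell $(i,j)$ consist of the pixels with $\chi>0$ whose nearest point lies in the $i$th set and for which $j\leqslant4rs(x)<j+1$.

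Let $x,y$ be in the same cell. The formula $x=p+s(x)\nabla s(p)$ and (4) give $|x-y|\leqslant r/8+r/16+1/(4r)\leqslant r$. Taylor's formula then gives

$$|(y-x)\cdot\nabla s(x)|\leqslant\frac1{4r}+\frac{r^2}{4L}\leqslant\frac{h(x)}2 .$$

So if $y\ne x$, one of $\pm(y-x)$ belongs to $Z(x)$. In a cell with $m$ pixels we get $D(x)\geqslant(m-1)/2$. Averaging this with (8) yields

$$D(x)\geqslant\frac{m-1}4+\frac{\sqrt{\delta|j|}}{16}-\frac12 .$$

The cell contributes at most $C\exp(-\sqrt{\delta|j|}/16)$, whatever $m$ is. Summing over $i$ and $j$ finishes the proof. □

**Proposition 3.6.** *There is a random variable $\Xi\geqslant0$ with $\mathbb E\,\Xi\leqslant C_\delta n/r$ such that, for all $u$ simultaneously, $e=u-\underline u$ satisfies*

$$\langle\zeta,e\rangle^2\leqslant\sigma^2a^2\|e\|^2\big(12\mathcal E(u)+12\mathcal E(\underline u)+\Xi\big).$$

**Proof.** Call $x$ a root if $D(x)=0$, and let $m_0$ be the number of roots. Let $\tau$ be a choice of $z_x\in Z(x)$ for each other pixel. The links from $x$ to $x+z_x^*$ go upward in the lexicographic order, so they form a forest.

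For a set $I$ of non-roots, let $\Pi_{\tau,I}$ be the orthogonal projection onto

$$\{e:\ e(x)=e(x+z_x^*)\text{ for every non-root }x\notin I\}.$$

This space has dimension $m_0+\sharp I$. The Gaussian vector $\zeta'=\zeta/(\sigma a)$ has covariance at most the identity, so $\mathbb E\exp(\|\Pi_{\tau,I}\zeta'\|^2/4)\leqslant2^{(m_0+\sharp I)/2}$. Put

$$\Xi_\tau=\max_I\Big(\|\Pi_{\tau,I}\zeta'\|^2-6\sum_{x\in I}D(x)\Big)\geqslant0 .$$

Summing over $I$ gives

$$\mathbb E\exp(\Xi_\tau/4)\leqslant2^{m_0/2}\prod_{D(x)\geqslant1}\big(1+\sqrt2\exp(-\tfrac32D(x))\big)\leqslant\exp\Big(\sum_x\exp(-D(x))\Big).$$

By Jensen's inequality and lemma 3.5, $\mathbb E\,\Xi_\tau\leqslant C_\delta n/r$.

Given $e$, let $I$ be the set of non-roots with $e(x)\neq e(x+z_x^*)$. Then

$$\langle\zeta',e\rangle^2\leqslant\|e\|^2\Big(\Xi_\tau+6\sum_{x\in I}D(x)\Big).$$

Average this inequality over all $\tau$, and let $\Xi$ be the average of the $\Xi_\tau$. The average of $\sum_{x\in I}D(x)$ is the number of pairs $(x,z)$ with $z\in Z(x)$ and $\nabla_{z^*}e(x)\neq0$. By (5), this number is at most $2\mathcal E(u)+2\mathcal E(\underline u)$. □

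### 3.3. Blur without a rank condition

A blur may annihilate oscillating images. Images of small excess cannot oscillate, and the box constraints limit the effect of the exceptional pixels.

**Proposition 3.7.** *There is $\mu>0$, independent of $n$, $r$ and $\delta$, such that for all $u\in X$ the error $e=u-\underline u$ satisfies*

$$\mu\|e\|^2\leqslant\tfrac12\|Ae\|^2+\mathcal E(u)+\mathcal E(\underline u).$$

**Proof.** Only case (b) of assumption 2.1 needs a proof. The *window* of $x$ is $\Omega\cap(x+[-10d,10d]^2)$. Call $x$ *good* if $\varepsilon_z(u;y)<1/2$ and $\varepsilon_z(\underline u;y)<1/2$ for all $z\in Z_r$ and all $y$ in its window.

At most $C(\mathcal E(u)+\mathcal E(\underline u))$ pixels are not good, and $|e|\leqslant\bar b-\underline b$ at each of them. It therefore suffices to prove, for good $x$, that

$$|e(x)|\leqslant C\max\{|(k*e)(y)|:\ y+Q\text{ lies in the window of }x\}. \tag{9}$$

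If $\chi=0$ on the window, then $u$ and $\underline u$ are constant there, and (9) is clear. Otherwise the window is a full square inside one component of $U$. Put $\nu=\nabla s(x)$.

- *step 1: all changes in the window are monotone*

Let $y$ and $y+v$ lie in the window, with $v$ primitive and $|v|\leqslant3d$. We claim that for $u'\in\{u,\underline u\}$

$$u'(y+v)\neq u'(y)\quad\Longrightarrow\quad\big(\beta_{u'}(y+v)-\beta_{u'}(y)\big)\,v\cdot\nu>0. \tag{10}$$

By symmetry we may take $v\in Z_r$. Goodness gives $\xi_v(y)\nabla_v\beta_{u'}(y)>1/2$, and hence $\nabla_v\beta_{u'}(y)\,v\cdot\nabla s(y)>1/(2r)$. Replacing $\nabla s(y)$ by $\nu$ changes the left side by at most $Cd^2/L$. This is less than $1/(2r)$ for large $n$, so (10) holds.

- *step 2: pixels $y\in x+[-2d,2d]^2$ with $\beta_u(y)=\beta_{\underline u}(y)$*

Suppose the common value is $1$. Among the eight vectors $\pm\mathbf e_1,\pm\mathbf e_2,\pm\mathbf e_1\pm\mathbf e_2$, choose adjacent ones $v_1,v_2$ whose cone contains $\nu$. They form a basis of $\mathbf Z^2$, and $v_i\cdot\nu>0$.

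By (10), a step by $v_i$ from a pixel with $\beta_{u'}=1$ cannot change $u'$. So $e$ is constant on $\{y+iv_1+jv_2:0\leqslant i,j\leqslant4d\}$. This set lies in the window and contains $y'+Q$, where $y'=y+2d(v_1+v_2)$. Hence $e(y)=(k*e)(y')$.

If the common value is $0$, use $-v_1,-v_2$. In particular, (9) holds when $\beta_u(x)=\beta_{\underline u}(x)$.

- *step 3: the case $\beta_u(x)\neq\beta_{\underline u}(x)$*

Suppose that $\beta_{\underline u}(x)=1$, the other case being symmetric. Choose $y_0\in\operatorname{supp}k$ maximizing $y_0\cdot\nu$. For $y\in\operatorname{supp}k$ we have $(y_0-y)\cdot\nu\geqslant0$. Applying (10) along primitive steps gives $\beta_{\underline u}(x+y_0-y)=1$. Now consider

$$(k*e)(x+y_0)=\sum_yk(y)\,e(x+y_0-y).$$

The terms with $\beta_u(x+y_0-y)=0$ are all negative, and they include $k(y_0)e(x)$. The other terms are bounded by step 2. Since $k(y_0)$ is at least the smallest positive entry of $k$, (9) follows. □

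### 3.4. The recovery bound

**Theorem 3.8.** *Suppose that assumption 2.1 holds. There is $\alpha_0>0$ such that, for each fixed $\alpha\in(0,\alpha_0]$, all large $n$ and all integers $r$ with $2\log n\leqslant r\leqslant c_\alpha n^{1/3}$, the global minimizers of the model with regularization term (2) satisfy*

$$\sup_{g\in\mathcal G_n}\mathbb E\|\bar u-\underline u\|^2\leqslant C_\alpha\Big(\frac nr+r^6\Big),\qquad \sup_{g\in\mathcal G_n^0}\mathbb E\|\bar u-\underline u\|^2\leqslant C_\alpha\frac nr .$$

*The same bounds hold for any $u\in X$ with $\mathcal F(u)\leqslant\mathcal F(\underline u)$.*

**Proof.** Put $B_0=\sigma^2a^2/\mu$, $\alpha_0=1/(1+12B_0)$ and $\lambda=1/\alpha$. Fix $\delta\leqslant1/4$ with $C_0\lambda\delta\leqslant\mu/4$. Then (3) holds if $c_\alpha=(\rho\delta/4)^{1/3}$.

Let $\mathcal F(u)\leqslant\mathcal F(\underline u)$ and $e=u-\underline u$. Proposition 3.3 gives

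$$\tfrac12\|Ae\|^2\leqslant\langle\zeta,e\rangle-\lambda\mathcal E(u)+\lambda\mathcal E(\underline u)+\tfrac\mu4\|e\|^2 .$$

Proposition 3.6 gives

$$\langle\zeta,e\rangle\leqslant\tfrac\mu4\|e\|^2+B_0\big(12\mathcal E(u)+12\mathcal E(\underline u)+\Xi\big).$$

Insert both into proposition 3.7. The coefficient of $\mathcal E(u)$ is $1+12B_0-\lambda\leqslant0$, so

$$\tfrac\mu2\|e\|^2\leqslant2\lambda\,\mathcal E(\underline u)+B_0\Xi .$$

Take expectations and apply proposition 3.4. □

## 4. The lower bounds

In this section we assume $\rho\leqslant10^{-3}$, $K\geqslant3$ and $\kappa<\bar b-\underline b$, so that the test images below belong to our classes. Fix levels $\underline b<g^-<g^+<\bar b$ with $g^+-g^-=\kappa$. The *image of a set* equals $g^+$ on the set and $g^-$ elsewhere.

By assumption 2.1, $\zeta(x)$ is a centered Gaussian variable of variance at least $c$ at every pixel farther than $2d+1$ from the border.

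### 4.1. Test images and rounding

Let $T$ be a closed equilateral triangle of side $n/4$, centered at a point of $(n/2,n/2)+[0,1]^2$. Distinguish one side, with inner unit normal $\nu$. Given an integer $q\geqslant1$, erect a rectangle of height $1/(64q)$ on the middle third of this side, outside $T$. Let $S$ be the set of its pixels that are not in $T$.

For large $n$, the triangle coincides with a half-plane within distance $n/15$ of $S$. All lattice points within distance $n/4$ of $T$ lie in $\Omega$.

The image of $T$ belongs to $\mathcal G_n$. Smoothing the corners within distance $n/100$ of the vertices gives an image in $\mathcal G_n^0$, and changes nothing within distance $n/15$ of $S$.

Call $\nu$ *$q$-generic* if $|v\cdot\nu|>1/(64q)$ for all lattice vectors with $0<|v|\leqslant4q$.

**Lemma 4.1.** *A uniformly random $\nu$ is $q$-generic with probability at least $1/2$. For each $\nu$, the center of $T$ can be chosen so that $\sharp S\geqslant n/(768q)$.*

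**Proof.** For each $v\ne0$,

$$\mathbb P\big(|v\cdot\nu|\leqslant1/(64q)\big)\leqslant\frac1{64q|v|}. \tag{11}$$

Since $\sum_{0<|v|\leqslant4q}1/|v|\leqslant32q$, the first claim follows. The average of $\sharp S$ over the centers is the area of the rectangle, which gives the second. □

Minimizers may contain many tiny jumps, which we remove by rounding. Put $\gamma=\frac13\min\{\kappa,g^--\underline b,\bar b-g^+\}$. Let $\tilde u$ be obtained from $\bar u$ by replacing each value within $\gamma$ of $g^\pm$ by $g^\pm$.

Every term of $\mathcal R$ that is nonzero for $\tilde u$ is nonzero for $\bar u$. Call a term *spurious* if it is nonzero for $\bar u$ only. Write

$$e=\bar u-\underline u,\qquad W=\{x:|e(x)|>\gamma\}.$$

Then $\sharp W\leqslant\|e\|^2/\gamma^2$, and $\tilde u=\underline u$ outside $W$.

**Lemma 4.2.** *Let $\underline u$ take only the values $g^\pm$, and let $\bar u$ solve* (P) *or $(\mathrm P_w)$. Then the spurious terms have total weight at most $\frac\alpha2a^2\|e\|^2$, and*

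$$\langle\zeta,e\rangle\leqslant C(1+\|\zeta\|_\infty)\|e\|^2 .$$

**Proof.** Put $e^\circ=\bar u-\tilde u$, so that $|e^\circ|\leqslant|e|$ at each pixel. For $|t|\leqslant1$, the image $\bar u+te^\circ$ is feasible and is a pointwise function of $\bar u$. Its regularization term is thus at most $\mathcal R(\bar u)$. As in [9, proposition 3.4], the fidelity term must be smallest at $t=0$, so

$$\langle A\bar u-f,Ae^\circ\rangle=0 .$$

Now $\mathcal F(\bar u)\leqslant\mathcal F(\tilde u)$ reads $\mathcal R(\bar u)-\mathcal R(\tilde u)\leqslant\frac\alpha2\|Ae^\circ\|^2$, which gives the first claim.

The same identity gives $\langle\zeta,e^\circ\rangle=\langle Ae,Ae^\circ\rangle\leqslant a^2\|e\|^2$. The remainder $e-e^\circ=\tilde u-\underline u$ is bounded and supported in $W$. This gives the second claim. □

### 4.2. The bound imposed by the stencil radius

**Theorem 4.3.** *Suppose that assumption 2.1 holds, $n$ is large and $1\leqslant r\leqslant n/30$. There is $g\in\mathcal G_n^0$ such that the global minimizers of every pairwise model of radius $r$ satisfy*

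$$\mathbb E\|\bar u-\underline u\|^2\geqslant cn/r .$$

*There is also $g\in\mathcal G_n^0$ such that the global minimizers of* (P) *satisfy $\mathbb E\|\bar u-\underline u\|^2\geqslant cn$. In both statements, $\alpha>0$ and the weights may depend on $f$ and $g$.*

**Proof.** Take the smoothed triangle of lemma 4.1, with $q=r$ and an $r$-generic $\nu$. For (P), take $r=1$ and $\nu=(1,5)/\sqrt{26}$, which is $1$-generic.

Genericity has two consequences. The closed discs of radius $2r$ about the pixels of $S$ are disjoint. Also, for $x\in S$ and $0<|v|\leqslant2r$, we have $x+v\in T$ exactly when $v\cdot\nu>0$.

Call $x\in S$ *clean* if its disc misses $W$. Let $\pi(x)$ be the weight of the spurious terms whose pixels lie in this disc.

- *step 1: a clean pixel can change sides while $\mathcal R$ grows by at most $2\pi(x)$*

For $(\mathrm P_w)$, orient the stencil vectors so that $v\cdot\nu>0$, and let $v_0$ have the largest weight. Replace $\bar u(x)$ by $\bar u(x+v_0)$. Each pair $\{x,x+v\}$ was a jump before, and each pair $\{x-v,x\}$ costs at most $w_v$ afterwards. So $\mathcal R$ grows by at most

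$$\sum_vw_v\mathbf 1[\bar u(x+v)\neq\bar u(x+v_0)].$$

If $\bar u(x+v)\neq\bar u(x+v_0)$, then one of these two values differs from $\bar u(x+v+v_0)$. All three pixels lie in $T$, so this is a spurious term of weight at least $w_v$. Each term arises from at most two $v$. The claim follows.

For (P), replace $\bar u(x)$ by $\bar u(x+\mathbf e_1)$. Only the gradients at $x$, $x-\mathbf e_1$ and $x-\mathbf e_2$ are affected. The first two were nonzero, because $x+\mathbf e_1$ and $x-\mathbf e_1+\mathbf e_2$ lie in $T$. So $\mathcal R$ grows by at most $\mathbf 1[\bar u(x+\mathbf e_1)\neq\bar u(x+\mathbf e_2)]$. If this equals one, the gradient at $x+\mathbf e_1$ or at $x+\mathbf e_2$ is spurious.

- *step 2: use global minimality*

The replacement raises $\bar u(x)$ by some $\Delta\in[\kappa/3,2\kappa]$. It cannot lower the energy, so

$$0\leqslant\alpha\Delta\big((A^TAe)(x)-\zeta(x)\big)+\tfrac\alpha2a^2\Delta^2+2\pi(x).$$

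Hence each $x\in S$ with $\zeta(x)\geqslant\kappa a^2+2$ satisfies one of three conditions: it is not clean, or $(A^TAe)(x)\geqslant1$, or $\pi(x)\geqslant\alpha\kappa/6$. By disjointness of the discs and lemma 4.2, each condition holds for at most $C\|e\|^2$ pixels of $S$. Thus

$$\|e\|^2\geqslant c\,\sharp\{x\in S:\zeta(x)\geqslant\kappa a^2+2\}.$$

The right side does not involve $\alpha$ or the weights, and its expectation is at least $cn/r$. □

### 4.3. Saturation caused by corners

**Theorem 4.4.** *Suppose that assumption 2.1 holds and $n$ is large. Consider any pairwise model of radius at most $n/30$ whose parameters $\alpha>0$ and $w_v\geqslant0$ are nonrandom. There is a triangle whose image lies in $\mathcal G_n$ and for which*

$$\mathbb E\|\bar u-\underline u\|^2\geqslant\frac{c\,n^{6/7}}{\sqrt{\log n}} .$$

*The constant $c$ does not depend on the model.*

**Proof.** After dividing the energy by $\alpha$, we may assume $\alpha=1$. With a small $c_0>0$ to be fixed last, put

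$$q=\lfloor c_0n^{1/7}\rfloor,\qquad t=q^3,\qquad\Lambda=\sum_vw_v\min\{|v|,t\}.$$

Let $\underline u$ be the image of a triangle $T$ from section 4.1. Put

$$E=\mathbb E\|e\|^2,\qquad G=\mathcal F(\underline u)-\mathcal F(\bar u).$$

We show that a small error forces the gain $G$ to be small. We then exhibit competitors with a large gain.

- *step 1: for $1\leqslant\ell\leqslant t$, show that*

$$\mathbb EG\leqslant C\sqrt{\log n}\,(E+1)+C_1\Lambda(\ell+E/\ell). \tag{12}$$

Since $\mathcal R(\bar u)\geqslant\mathcal R(\tilde u)$, we have

$$G\leqslant\langle\zeta,e\rangle+\mathcal R(\underline u)-\mathcal R(\tilde u).$$

The Gaussian tail bound gives $\mathbb E(\|\zeta\|_\infty-4\sigma a\sqrt{\log n})_+\leqslant Cn^{-6}$, and $\|e\|^2\leqslant Cn^2$ always. Lemma 4.2 therefore yields $\mathbb E\langle\zeta,e\rangle\leqslant C\sqrt{\log n}\,(E+1)$.

Now fix a stencil vector $v$. A progression $\Omega\cap(x+\mathbf Zv)$ that meets $T$ splits into three runs on which $\underline u$ is constant. Call the middle run a *$v$-chord*. On this progression $\underline u$ has two jumps, and $\tilde u$ has at least two unless a whole run lies in $W$. On other progressions $\underline u$ has no jump. So we need to count the runs contained in $W$.

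If $|v|>t$, there are at most $\sharp W\leqslant t\,\sharp W/\ell$ such runs.

If $|v|\leqslant t$, call a chord short when its line meets $T$ in a segment of length less than $\ell$. These lines fill at most two strips of total width at most $2\ell$. Lattice lines parallel to $v$ are $1/|v^*|$ apart, and each carries $|v|/|v^*|$ progressions. Hence there are at most $4\ell|v|$ short chords. Every other run has at least $\max\{1,\lfloor\ell/|v|\rfloor\}\geqslant\ell/(2|v|)$ pixels, so at most $2|v|\,\sharp W/\ell$ of them lie in $W$.

Summing over $v$ gives $\mathcal R(\underline u)-\mathcal R(\tilde u)\leqslant C\Lambda(\ell+\sharp W/\ell)$. This proves (12).

- *step 2: cut off the corners to show that*

$$\mathbb EG\geqslant c_1\Lambda t-C_2t^2. \tag{13}$$

Let $T'$ be the closed hexagon obtained by removing an equilateral triangle of height $t$ at each vertex of $T$, and let $u'$ be its image. For the image of either convex set, $\mathcal R$ equals $2\sum_vw_v\,\sharp\{v\text{-chords}\}$.

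Fix $v$. One of the two unit normals of $v$, say $\theta$, is within $30^\circ$ of the outward bisector at some vertex $P$. Then $(P-x)\cdot\theta\geqslant|P-x|/2$ for all $x\in T$. Consequently the cap

$$\{x\in T:(P-x)\cdot\theta<t/2\}$$

contains $T\cap B(P,t/2)$, lies in $B(P,t)$, and misses $T'$.

The cap has at least $ct^2$ pixels. They form a union of $v$-chords, each with at most $1+2t/|v|$ pixels. So $T'$ has at least $ct\min\{|v|,t\}$ fewer $v$-chords than $T$, and $\mathcal R(\underline u)-\mathcal R(u')\geqslant c_1\Lambda t$.

The expected increase of the fidelity term is $\frac12\|A(u'-\underline u)\|^2\leqslant C_2t^2$. As $G\geqslant\mathcal F(\underline u)-\mathcal F(u')$, we obtain (13).

- *step 3: strong regularization, $\Lambda\geqslant C_3t$ with $C_3=4C_2/c_1$*

We may assume $c_1\leqslant C_1$. Take $\ell=c_1t/(4C_1)$ in (12) and compare with (13):

$$\tfrac12c_1\Lambda t\leqslant C\sqrt{\log n}\,(E+1)+C\Lambda E/t .$$

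Dividing by $\Lambda/t\geqslant C_3$ gives $t^2\leqslant C\sqrt{\log n}\,(E+1)$. Since $t^2=q^6$, this is the desired bound.

- *step 4: weak regularization, $\Lambda<C_3t$*

Here $\sum_{|v|>t}w_v\leqslant C_3$. Put

$$H(\nu)=\sum_{4q<|v|\leqslant t}w_v\mathbf 1[|v\cdot\nu|\leqslant1/(64q)].$$

By (11), the mean of $H$ over $\nu$ is at most $\Lambda/q^3\leqslant C_3$. By lemma 4.1, we can therefore choose $T$ so that $\nu$ is $q$-generic, $H(\nu)\leqslant2C_3$, and $\sharp S\geqslant n/(768q)$.

Let $x\in S$. If $|v|\leqslant t$ and $|v\cdot\nu|>1/(64q)$, then one of $x\pm v$ lies in $T$. The remaining vectors have total weight at most $3C_3$. Adding any $S'\subseteq S$ to $T$ therefore increases $\mathcal R$ by at most

$$\sum_{x\in S'}\sum_vw_v\big(2-2\,\sharp(\{x+v,x-v\}\cap T)\big)\leqslant6C_3\,\sharp S'.$$

It increases the fidelity term by at most $\sum_{x\in S'}(\frac12a^2\kappa^2-\kappa\zeta(x))$. Choosing the best $S'$ gives

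$$\mathbb EG\geqslant\sum_{x\in S}\mathbb E\big(\kappa\zeta(x)-\tfrac12a^2\kappa^2-6C_3\big)_+\geqslant c_2n/q .$$

On the other hand, (12) with $\ell=t$ gives

$$\mathbb EG\leqslant C\sqrt{\log n}\,(E+1)+C_1C_3q^6 .$$

We have $q^6\leqslant c_0^7n/q$, and $c_2,C_1,C_3$ do not depend on $c_0$. Fix $c_0$ so that $C_1C_3c_0^7\leqslant c_2/2$. Then $n/q\leqslant C\sqrt{\log n}\,(E+1)$, which completes the proof. □

### 4.4. The optimal error of pairwise models

Without corners, the limit is set by the data. The next bound is the lattice form of a classical one [12, 13]. We include a proof because our loss is measured only at the pixels.

**Proposition 4.5.** *Under assumption 2.1 and for large $n$, every estimator $\hat u(f)$ satisfies $\sup_{g\in\mathcal G_n^0}\mathbb E\|\hat u-\underline u\|^2\geqslant cn^{2/3}$.*

**Proof.** Put $q=n^{1/3}$, and consider the centered circle of radius $n/4$. There are at least $cq^2$ primitive $v$ with $q/2\leqslant|v|\leqslant q$, and their directions are at least $q^{-2}$ apart.

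Near the point where the oriented tangent of the circle is $v$, there is a pixel at tangential distance at most $q$ and normal distance at most $1/q$. It lies within $5/q$ of the circle, and its polar angle is within $C/q^2$ of that of the point. For a large constant $M_1$, select $m\geqslant cq^2/M_1$ such pixels $x_i$ whose polar angles $\theta_i$ are at least $2M_1/q^2$ apart.

Let $0\leqslant\phi\leqslant1$ be a smooth bump supported in $(-1,1)$ with $\phi(0)=1$. For $\omega\in\{\pm1\}^m$, take the set with radial function

$$\frac n4+\frac6q\sum_i\omega_i\,\phi\big(q^2(\theta-\theta_i)/M_1\big).$$

The perturbation has first derivative at most $Cq$ and second derivative at most $Cn/M_1^2$. For large $M_1$ the curvature lies in $[2/n,8/n]$, so the image of the set is in $\mathcal G_n^0$.

The set contains $x_i$ exactly when $\omega_i=1$. Changing $\omega_i$ affects only a rectangle of size $CM_1q\times CM_1^2/q$ parallel to the corresponding $v$. Counting along lattice lines shows that this rectangle has at most $CM_1^3$ pixels.

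The two Gaussian laws of $f$ therefore have means at bounded distance, so every test between them has average error probability at least $c$. Assouad's lemma [18] gives a worst-case error of at least $cm$. □

Let $\mathfrak R_n(r)$ be the infimum of $\sup_{g\in\mathcal G_n}\mathbb E\|\bar u-\underline u\|^2$ over all pairwise models of radius at most $r$ with nonrandom parameters. Define $\mathfrak R_n^0(r)$ in the same way with $\mathcal G_n^0$.

**Corollary 4.6.** *Suppose that assumption 2.1 and the standing assumptions of this section hold. For large $n$ and $2\log n\leqslant r\leqslant n/30$,*

$$c\Big(\frac nr+\frac{n^{6/7}}{\sqrt{\log n}}\Big)\leqslant\mathfrak R_n(r)\leqslant C\Big(\frac nr+n^{6/7}\Big),$$

$$c\Big(\frac nr+n^{2/3}\Big)\leqslant\mathfrak R_n^0(r)\leqslant C\Big(\frac nr+n^{2/3}\Big).$$

**Proof.** The lower bounds follow from theorems 4.3 and 4.4 and proposition 4.5. For the upper bounds, apply theorem 3.8 with $\alpha=\alpha_0$ and with radius $\min\{r,\lfloor n^{1/7}\rfloor\}$ and $\min\{r,\lfloor c_{\alpha_0}n^{1/3}\rfloor\}$, respectively. □

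## 5. Conclusions and discussion

For the images and operators of section 2, the stencil radius determines how accurately a pairwise ℓ₀ gradient model can locate edges. The isotropic model, like any fixed pairwise stencil, has worst-case error at least proportional to the edge length. The primitive stencil (2) divides this error by $r$, which is the best possible order. Corners stop the improvement at the exponent $6/7$, whatever nonrandom weights are used.

The results have the following limits.

- They are asymptotic in $n$ at a fixed noise level. The constants and their dependence on $\sigma$ have not been optimized.
- A factor $\sqrt{\log n}$ separates the bounds on $\mathfrak R_n(r)$ beyond saturation, and the upper bound requires $r\geqslant2\log n$.
- The lower bounds concern translation invariant weights. They do not cover weights that vary in space, for example near detected corners.
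- Theorem 3.8 applies to any feasible image whose energy is at most that of the true image. It does not supply an algorithm for finding one.
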